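# Weak exploration and public records dissolve the defective attractor at a sharp threshold in generic social dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration can remove the defective attractor of multi-agent learning in particular stochastic games. We ask how much exploration this takes in general. We study the deterministic limit of entropy-regularized actor–critic learning, with discount factor $\gamma$ and small exploration rate $\eta$, in finite social dilemmas where defection is strictly dominant. The agents observe a *ledger*: a finite public record that responds to their actions but never affects rewards. Let $c$ be the cost of the cheapest unilateral departure from mutual defection. For generic payoffs, we prove an all-or-nothing transition at

$$2c\,e^{-c/\eta}=\eta(1-\gamma),$$

sharp up to a factor $1+o(1)$ as $\eta\to0$. Below it, defection is exponentially stable under every ledger. Above it, any outcome that all agents prefer to defection is learned from almost every initial policy, with error $O(\eta)$, under a suitably designed ledger. For symmetric dilemmas, we locate the transition up to a constant factor. Environmental feedback that preserves the payoff of mutual defection and the cost of leaving it can gain at most a constant factor. Remembering the last $n$ rounds never destabilizes defection. In the donation game, one public bit can do so, and we find the exact condition.

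**Keywords:** stochastic games; exploration; cooperation; equilibrium selection; multi-agent reinforcement learning

## 1 Introduction

Many mechanisms can sustain cooperation once it is established. Getting there is harder. Under direct reciprocity and under common forms of environmental feedback, mutual defection remains a strict equilibrium, and learners who start near it stay there.

Geng et al. [1] found that exploration can remove this trap. They derived the dynamics of entropy-regularized actor–critic (AC) learning in stochastic games and examined a Prisoner's Dilemma with environmental feedback [2]. Numerically, the defective attractor disappears at intermediate exploration rates. They suggested that exploration may help other mechanisms of cooperation in the same way. This raises a question about all mechanisms at once: what is the least exploration with which the trap can be removed, and what can be achieved once it is gone?

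We answer this question for small exploration rates in social dilemmas with a strictly dominant action. We first allow every mechanism that keeps a finite public record and leaves rewards untouched. For generic payoffs, the answer is a simple rule. An exploring agent makes the cheapest deviation from defection with probability about $e^{-c/\eta}$, at a discounted total cost of about $ce^{-c/\eta}/(1-\gamma)$. *The trap can be removed when this cost exceeds half the exploration rate, and it cannot be removed when the cost is smaller.* The rule is asymptotically exact as $\eta\to0$. It involves neither the benefit of cooperation nor the number of agents.

There is no intermediate regime at this level of precision. Once some record can destabilize defection, a record tailored to the game and to $\eta$ can make any mutually beneficial outcome almost globally attracting, up to a vanishing error. When several deviations tie for the lowest cost, as in symmetric games, we determine the threshold up to a constant factor.

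We then compare these records with familiar mechanisms. A class of environmental feedback that includes the example of [1] obeys the same lower bound, up to a constant. Memory-$n$ reciprocity leaves defection stable at every discount factor. Finally, we solve an example in which a single bit leads almost all trajectories from defection to turn-taking.

## 2 Related Work

Deterministic limits of temporal-difference learning were developed in [3], and we use the AC dynamics of [1]. Exploration is known to induce bifurcations in normal-form games [4, 5]. Local stability of deterministic policies under AC learning is studied in [6].

The closest general result is the learning folk theorem of Ashkenazi-Golan et al. [7]. They show that Q-learning and gradient dynamics converge to strict finite-state equilibria from nearby initial conditions. Their guarantee is local and leaves the defective attractor in place. Cooperation has also been proved for suitably initialized Q-learners in self-play [8]. Global selection is available for learning rules built on hypothesis testing and payoff-dependent experimentation, in the sense of stochastic stability [9, 10]. A mediator who makes payments can also steer learners [11, 12]. We keep the AC rule fixed, use no payments, and determine the exploration and patience that almost global selection requires.

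Several ingredients have earlier sources. Our targets are those of Friedman's folk theorem [13]. Benoît and Krishna [14] used a terminal difference in continuation values to support earlier cooperation, and Smith [15] extended such leverage from one player to the next. Boltzmann policies combined with unregularized values can have several fixed points even for one agent [16]. Our argument for bounded memory resembles the induction of Bhaskar, Mailath and Morris [17], and our one-bit example resembles favor trading [18]. The new step is to make the terminal difference arise from almost every initial policy, in a game with a unique one-shot equilibrium, at the smallest possible exploration rate.

## 3 Model

### 3.1 Environment

Agents $\mathcal N=\{1,\dots,N\}$ choose from a set $\mathcal A$ of $M$ actions and receive payoffs $\mathbf u(\mathbf a)=(u^i(\mathbf a))_i$, with $|u^i|\le R$. Write $\mathbf d=(\mathrm D,\dots,\mathrm D)$ for mutual defection, and normalize $\mathbf u(\mathbf d)=0$. Following Dawes [19], we call the game a *social dilemma* if it has two properties.

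1. Defection is strictly dominant. For some $g>0$, we have $u^i(\mathrm D,\mathbf a^{-i})-u^i(a,\mathbf a^{-i})\ge g$ for all $i$, $\mathbf a^{-i}$ and $a\ne\mathrm D$.
2. Some distribution $\mu$ over joint actions gives every agent a positive expected payoff. We call any such $\mu$ a *target*.

A *deviation* is a pair $\ell=(i,a)$ with $a\neq\mathrm D$. Its payoff vector is $\mathbf u_\ell=\mathbf u(a,\mathbf d^{-i})$, and its cost is $c_\ell=-u^i_\ell\ge g$. Let $c=\min_\ell c_\ell$. Let $\mathcal E$ be the set of deviations of cost $c$, and let $I_0$ be the set of agents who have one. Define

$$\kappa=\max_{i\in I_0}\sum_{\ell\in\mathcal E}|u^i_\ell|\ \ge c .$$

If the cheapest deviation is unique, then $\kappa=c$.

The dilemma is *connected* if every group $I$ with $I_0\subseteq I\subsetneq\mathcal N$ can change the payoff of some outsider while all outsiders defect. Symmetric dilemmas are connected because $I_0=\mathcal N$. We call a dilemma *generic* if it is connected and its cheapest deviation is unique. This excludes only payoffs lying in finitely many hyperplanes.

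A *ledger* is a finite state set $\mathcal S$ with transition probabilities $T(s,\mathbf a,s')$. All agents observe its state. It defines a stochastic game whose rewards $R^i(s,\mathbf a)=u^i(\mathbf a)$ are the same in every state.

### 3.2 Learning algorithm

Agent $i$ plays $a$ in state $s$ with probability $X^i(s,a)$. Let $R^i(s,a)$ and $T^i(s,a,s')$ be its reward and the transition probabilities, averaged over the other agents' actions. Let $\mathbf T$ be the induced state transition matrix. The critic holds the Bellman values

$$Q^i(s,a)=R^i(s,a)+\gamma\sum_{s'}T^i(s,a,s')V^i(s'),\qquad V^i(s)=\sum_aX^i(s,a)Q^i(s,a).$$

In the coordinates $z^i(s,a)=\log[X^i(s,a)/X^i(s,\mathrm D)]$, the dynamics derived in [1] are

$$\dot z^i(s,a)=Q^i(s,a)-Q^i(s,\mathrm D)-\eta z^i(s,a).\tag{1}$$

All our results concern Eq. (1), and "almost every" refers to Lebesgue measure.

For small $\eta$, the one-shot dynamics have a unique equilibrium $\mathbf z^*$. It plays each deviation $\ell$ with probability $(1+o(1))e^{-c_\ell/\eta}$ (Appendix A.1). Playing $\mathbf z^*$ in every state makes values constant across states, so it is an equilibrium under every ledger. We call it the *defective equilibrium*.

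## 4 Results

Exploration and patience enter our theorems through one number,

$$\Lambda=\frac{e^{-c/\eta}}{\eta(1-\gamma)}.$$

### 4.1 Defection below the threshold

**Theorem 1.** *Fix a social dilemma and $\delta\in(0,1)$. There is $\eta_0>0$ such that, whenever $0<\eta\le\eta_0$ and*

$$2\kappa\Lambda\le1-\delta,$$

*the defective equilibrium is exponentially stable under every ledger.*

The proof is in Appendix A.2. The bound does not depend on the size of the ledger, so more elaborate record keeping cannot compensate for too little exploration.

### 4.2 Cooperation above the threshold

**Theorem 2.** *Fix a connected social dilemma, a target $\mu$ and $\delta\in(0,1)$. There are $\eta_0,C>0$ such that, for every $0<\eta\le\eta_0$, some ledger with at most $C/\eta$ states has the following properties.*

*(i) Its state chain is irreducible and aperiodic under every policy profile.*

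*(ii) For every $\gamma<1$ with*

$$2c\Lambda\ge1+\delta,$$

*almost every trajectory of Eq. (1) converges to an exponentially stable equilibrium at which the long-run distribution of joint actions is within $C\eta$ of $\mu$ in total variation.*

An exceptional set is unavoidable, because the defective equilibrium exists under every ledger. For generic dilemmas the two theorems meet.

**Corollary 1.** *Fix a generic social dilemma, a target $\mu$ and $\delta\in(0,1)$, and let $\eta$ be sufficiently small. If $2c\Lambda\le1-\delta$, then under every ledger an open set of initial policies converges to the defective equilibrium. If $2c\Lambda\ge1+\delta$, then under some ledger almost every initial policy leads to long-run play within $O(\eta)$ of $\mu$.*

As $\gamma\to1$, the small root $\eta_c$ of $2c\Lambda=1$ satisfies

$$\frac c{\eta_c}=\log\frac1{1-\gamma}+\log\log\frac1{1-\gamma}+\log2+o(1).\tag{2}$$

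For connected dilemmas with ties, the theorems locate the transition by the same formula, with $\log 2+o(1)$ replaced by $O(1)$.

We prove Theorem 2 in Appendices A.3–A.6. The ledger has three parts.

**A toggle breaks the symmetry.** Two states are exchanged whenever one agent makes a cheapest deviation. Suppose the agent deviates slightly more often in one of them. That state then has a lower value, so the deviation, which leaves it, becomes more attractive there. This feedback has strength about $2ce^{-c/\eta}/(1-\gamma)$ and competes with the damping $\eta$. When it wins, almost every trajectory separates the values of the two states.

**A ratchet enlarges the difference.** Each ratchet step uses the existing value difference to elicit one more deviation. Finitely many steps make the difference as large as required.

**Commands turn the difference into cooperation.** A large difference in continuation values can make any prescribed action dominant. Cooperation in one phase then creates a larger difference, which supports a longer phase before it. The ledger spends nearly all its time in these phases.

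The toggle is suggested by the conservation law of [1]. That law implies that, at an interior equilibrium, the Jacobian of the action-value differences has trace

$$-\eta\,\mathbf z\cdot\nabla\log\det(\mathbf I-\gamma\mathbf T).$$

Near defection, $-\eta z_\ell\approx c_\ell$. Costly actions that speed up the mixing of the state therefore contribute positively to the trace. For the toggle near the threshold, this contribution is $(2c\Lambda+o(1))\eta$.

### 4.3 Environmental feedback and bounded memory

We now let the state affect rewards. Call a state *inert* if its rewards are all zero and its transitions ignore the actions.

**Theorem 3.** *There is $\Lambda_0>0$, depending only on $N$, $M$ and $R$, with the following property. Consider a stochastic game with rewards bounded by $R$ in which mutual defection pays zero in every state. Suppose that every unilateral deviation from $\mathbf d$ costs at least $c>0$ in every non-inert state. If $0<\eta\le1$ and $\Lambda\le\Lambda_0$, then the region*

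$$\mathcal B=\{\mathbf z:\ z^i(s,a)\le1-c/\eta\ \text{ for all $i$, all $a\ne\mathrm D$ and all non-inert } s\}$$

*is forward invariant, and all of it is attracted to one exponentially stable equilibrium.*

This class contains the Prisoner's Dilemma with environmental feedback in [1]. Within it, changing the rewards can improve on a ledger only in the bounded term of Eq. (2).

The usual model of direct reciprocity does worse. A *memory-$n$ ledger* stores the last $n$ public signals, each drawn from a distribution that depends only on that round's joint action. Perfect recall of the last $n$ rounds is a special case.

**Proposition 1.** *Under a memory-$n$ ledger, the Jacobian of Eq. (1) at the defective equilibrium has the same set of eigenvalues as the one-shot Jacobian at $\mathbf z^*$. Hence, for small $\eta$, defection is exponentially stable for all $n$ and all $\gamma<1$.*

## 5 Example: the donation game with one public bit

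Two agents can each pay $c$ to give the other $b>c$. After every round, one agent is selected at random, and a public bit flips if that agent cooperated. The bit stores a parity of the whole history, so Proposition 1 does not apply. Let $\sigma(y)=1/(1+e^{-y})$ and

$$B=(1-\gamma)\cosh(c/\eta)+\gamma e^{-c/\eta}.$$

**Proposition 2.** *Let $\eta>0$ and $0\le\gamma<1$. If*

$$\gamma(b+c)>2\eta(1+B),\tag{3}$$

*then almost every trajectory converges to one of two exponentially stable equilibria. In each, the agents cooperate with probabilities $\sigma(-c/\eta+p^*)$ and $\sigma(-c/\eta-p^*)$, and exchange roles when the bit flips. Here $p^*$ is the unique positive solution of*

$$2\eta p=\frac{\gamma(b+c)\sinh p}{\cosh p+B}.$$

*If the inequality (3) is reversed, the defective equilibrium is exponentially stable.*

Take $b=5$, $c=1$ and $\gamma=0.9$, as in [1]. Condition (3) then holds on a bounded interval of exploration rates containing $[0.18,1.6]$. At $\eta=0.5$, the agent whose turn it is cooperates with probability about $0.97$. The bit raises the overall cooperation rate from about $0.12$ to about $0.48$. Thus intermediate exploration can remove the defective attractor even when the state has no effect on rewards.

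As $\eta\to0$, the boundary of (3) approaches $(b+c)\Lambda=1$. Since $b+c>2c$, the constant $\kappa$ in Theorem 1 cannot in general be replaced by $c$ when there are ties.

## 6 Discussion

Sustaining cooperation and escaping defection require very different amounts of patience. A fixed horizon $1/(1-\gamma)$ can sustain cooperation as an equilibrium. Removing the defective attractor under weak exploration requires a horizon of order $\eta e^{c/\eta}$. In generic dilemmas, the same horizon already allows a designer to select any mutually beneficial outcome.

The same conclusion applies when cooperation is undesirable. If competing algorithms face a dilemma of this kind, a shared public signal could lead them to collude without payments or favorable initialization.

The results have limits. They concern the deterministic dynamics with exact critics. The ledgers of Theorem 2 mix slowly, so sampled learning would need very small step sizes to follow these dynamics. The construction uses knowledge of the game and of $\eta$. It also uses the fact that the critic of [1] evaluates rewards without an entropy bonus. We have not determined the exact constant when cheapest deviations tie, and games without a dominant action, such as the Stag Hunt, remain open.

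## A Proofs

### A.1 Preliminaries

Put $x=e^{-c/\eta}$ and $\epsilon=e^{-g/\eta}$, so $x\le\epsilon$. In A.1–A.6, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$. The estimates may depend on the game, $\mu$ and $\delta$. They are uniform in the admissible $\gamma$ and, along a trajectory, in all sufficiently late times. Every positive power of $\epsilon$ is smaller than every power of $\eta$.

For $\ell=(i,a)$, write $z_\ell$ and $X_\ell\le e^{z_\ell}$ for its coordinate and probability in a given state. If $f(X)$ is the expectation of a function of the joint action, then

$$\partial f/\partial z_\ell=X_\ell\,[f(a,X^{-i})-f(X)].\tag{A1}$$

The one-shot dynamics are $\dot{\mathbf z}=\mathbf G(\mathbf z)-\eta\mathbf z$, where

$$G_\ell=u^i(a,X^{-i})-u^i(\mathrm D,X^{-i})\le-g.$$

We often use the following comparison. If $\dot y+\eta y\le A$ at all late times, then $\limsup y\le A/\eta$, and likewise for lower bounds. In particular, all trajectories are bounded.

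Our system will be block triangular. We say that a block of coordinates *settles* along a trajectory if its velocity decays exponentially and, at its limit, all eigenvalues of its diagonal Jacobian block have negative real parts.

**Lemma A1.** *Let a block obey $\dot{\mathbf y}=\mathbf f(\mathbf y,\boldsymbol\zeta)-\eta\mathbf y$, where $\mathbf f$ is smooth and the coordinates $\boldsymbol\zeta$ settle. Suppose that, in some operator norm, $\|\partial_{\mathbf y}\mathbf f\|\le\eta/2$ along the trajectory at all late times. Then the block settles.*

*Proof.* The velocity $\mathbf v=\dot{\mathbf y}$ satisfies

$$\dot{\mathbf v}=-\eta\mathbf v+(\partial_{\mathbf y}\mathbf f)\mathbf v+(\partial_{\boldsymbol\zeta}\mathbf f)\dot{\boldsymbol\zeta}.$$

The last term decays exponentially, so $\mathbf v$ does too, by Grönwall's inequality. At the limit, all eigenvalues lie within $\eta/2$ of $-\eta$. ∎

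**Lemma A2.** *Suppose the action-value differences in a state are those of a one-shot game that depends smoothly on coordinates that settle. Suppose the limiting game has payoffs $O(1/\eta)$, and each agent has an action $\hat a^i$ that is dominant in it by a margin of at least $g$. Then, for small $\eta$, the state settles, and its limiting policy plays $\hat{\mathbf a}$ with probability $1-O(\epsilon)$.*

*Proof.* Take log ratios relative to $\hat a^i$. By comparison, every other action eventually has probability at most $2\epsilon$. By (A1), the Jacobian of the action-value differences is then $O(\epsilon/\eta)$. Apply Lemma A1. ∎

In particular, the one-shot dynamics settle. Their equilibria lie in the convex region $\{z_\ell\le-g/\eta\text{ for all }\ell\}$, on which $\mathbf G/\eta$ is a contraction. So there is exactly one equilibrium $\mathbf z^*$. Since $G_\ell(\mathbf z^*)=-c_\ell+O(\epsilon)$,

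$$X^*_\ell=(1+o(1))e^{-c_\ell/\eta},\qquad \mathbf u(X^*)=O(x).\tag{A2}$$

We call a ledger state *blank* if its transitions ignore the actions. A blank state follows the one-shot dynamics and settles at $\mathbf z^*$.

### A.2 Persistence of defection

Let $\mathbf J$ be the Jacobian of the action-value differences at the defective equilibrium. There the values are constant across states, so variations of the transition probabilities contribute nothing. For a perturbation $\boldsymbol\zeta=(\zeta_m(s))$ and $\ell=(i,a)$, we obtain

$$(\mathbf J\boldsymbol\zeta)_\ell=\sum_m\frac{\partial G_\ell}{\partial z_m}\zeta_m+\gamma(\mathbf T^i_a-\mathbf T^i_{\mathrm D})(\mathbf I-\gamma\mathbf T)^{-1}\sum_m\frac{\partial u^i}{\partial z_m}\zeta_m.\tag{A3}$$

Here each $\zeta_m$ is a vector indexed by states, and $\mathbf T^i_a=[T^i(s,a,s')]_{s,s'}$.

*Proof of Theorem 1.* In the maximum norm, $\|\mathbf T^i_a-\mathbf T^i_{\mathrm D}\|\le2$ and $\|(\mathbf I-\gamma\mathbf T)^{-1}\|=1/(1-\gamma)$. By (A1) and (A2), $\partial G_\ell/\partial z_m=O(x)$. Also, $\partial u^i/\partial z_m$ equals $x(u^i_m+o(1))$ for $m\in\mathcal E$, and is $o(x)$ otherwise. Since $x/(1-\gamma)=\Lambda\eta$ and $\Lambda$ is bounded,

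$$\|(\mathbf J\boldsymbol\zeta)_\ell\|_\infty\le2\Lambda\eta\sum_{m\in\mathcal E}|u^i_m|\,\|\zeta_m\|_\infty+o(\eta)\max_m\|\zeta_m\|_\infty,$$

uniformly over ledgers. Use the norm $\max_m\pi_m\|\zeta_m\|_\infty$, with $\pi_m=1$ on $\mathcal E$ and $\pi_m=\kappa/(R|\mathcal E|)$ elsewhere. In this norm,

$$\|\mathbf J\|\le(2\kappa\Lambda+o(1))\eta<\eta.$$

Hence every eigenvalue of $\mathbf J-\eta\mathbf I$ has negative real part. ∎

*Proof of Proposition 1.* Let $E_r$ be the space of functions of the latest $r$ signals, with $E_{-1}=\{0\}$. The policy is the same in all states. Therefore $\mathbf T$ and $\mathbf T^i_a$ map $E_r$ into $E_{r-1}$ for $r\ge1$, and they fix constants.

It follows that $(\mathbf I-\gamma\mathbf T)^{-1}$ preserves $E_r$, while $\mathbf T^i_a-\mathbf T^i_{\mathrm D}$ maps $E_r$ into $E_{r-1}$ for every $r\ge0$. By (A3), $\mathbf J$ is block triangular for this filtration, and its diagonal blocks consist of copies of $\partial\mathbf G(\mathbf z^*)$. ∎

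*Proof of Theorem 3.* Coordinates of inert states decay at rate $\eta$ and affect nothing else, so we omit them. Assume $\Lambda\le1$. In this proof, constants depend only on $N$, $M$ and $R$. Note that $x\le x/(1-\gamma)=\Lambda\eta\le1$.

On $\mathcal B$, every deviation has probability at most $ex$. The vector $\mathbf r^i$ of expected rewards is therefore $O(x)$, and $\mathbf V^i=O(\Lambda\eta)$. Each action-value difference is at most $-c+O(\Lambda\eta)$.

By (A1), along a direction of unit maximum norm, all averaged rewards and transition matrices have derivatives of norm $O(x)$. Thus

$$\partial\mathbf V^i=(\mathbf I-\gamma\mathbf T)^{-1}\bigl(\partial\mathbf r^i+\gamma(\partial\mathbf T)\mathbf V^i\bigr)=O(\Lambda\eta).$$

So the action-value differences have Lipschitz constant $O(\Lambda\eta)$ on the convex set $\mathcal B$.

For small $\Lambda_0$, the vector field points into $\mathcal B$. Moreover, the action-value differences divided by $\eta$ define a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point is an equilibrium, and the distance to it decays at rate at least $\eta/2$. ∎

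### A.3 Layered ledgers

We now construct the ledger of Theorem 2. Put

$$H=\frac{(1+\delta)\eta}{2cx}.$$

The hypothesis on $\gamma$ is then $1-\gamma\le1/H$.

The states are arranged in layers $0,\dots,L$ with *durations* $\tau_k\ge2$. After each round in layer $k$, the ledger *exits* with probability $1/\tau_k$, whatever the state and actions. Otherwise it remains in the layer, and keeps its state unless we specify a move.

An exit from layer $k\ge1$ leads to layer $k-1$. An exit from layer $0$ is a *restart*, which draws the next state from a fixed distribution $\nu$ of full support. This gives property (i).

Let $\mathbf U(s)$ be the vector of expected discounted rewards from $s$ until the next restart. We extend it linearly to lotteries over states. For $s$ in layer $k$,

$$\mathbf V(s)=\mathbf U(s)+\Gamma_k\mathbf V(\nu),$$

where the expected discount $\Gamma_k$ until restart depends only on $k$. Actions do not affect exits, so the second term cancels from all action-value differences. We may therefore compute them with $\mathbf U$. In particular, learning in each layer is unaffected by higher layers.

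We use the abbreviations

$$\lambda_k=\gamma\Bigl(1-\frac1{\tau_k}\Bigr),\quad \theta_k=\frac{1-\lambda_k}{\lambda_k},\quad h_k=\frac1{1-\lambda_k}\le\tau_k,\quad \beta_k=\frac{\gamma h_k}{\tau_k}=1-(1-\gamma)h_k.$$

For each $i\in I_0$, fix a cheapest deviation $\ell=(i,\mathrm C)$. Each of these agents receives its own copy of the toggle and ratchet below.

### A.4 The toggle

Layer $0$ has duration $\tau_0=4H/\delta$. It contains a blank state $o_0$ and, for each $i\in I_0$, two states $+$ and $-$. In the absence of an exit, these are exchanged exactly when $i$ plays $\mathrm C$. Let $r_0$ be the fair lottery over them. Since $1-\lambda_0\le(1+\delta/4)/H$, for small $\eta$ we have

$$\frac{2cx}{\theta_0}\ge\Bigl(1+\frac\delta2\Bigr)\eta,\qquad h_0x=O(\eta).\tag{A4}$$

**Lemma A3.** *From almost every initial condition the toggle settles, and in the limit $\mathbf U(r_0)=\frac12\mathbf u_\ell+o(1)$.*

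*Proof.* Let $y_\pm$ and $\xi_\pm$ be the coordinate and probability of $\ell$ in the two states. Let $\mathbf w_\pm$ collect the other coordinates. The Bellman equations give

$$(1-\lambda_0)\mathbf U(\pm)=\mathbf u(X_\pm)\pm\xi_\pm\mathbf F,\qquad \mathbf F:=\lambda_0[\mathbf U(-)-\mathbf U(+)]=\frac{\mathbf u(X_-)-\mathbf u(X_+)}{\theta_0+\xi_++\xi_-}.\tag{A5}$$

The coordinates $\mathbf w_\pm$ obey the one-shot equations, while

$$\dot y_\pm=G_\ell(\mathbf z_\pm)\pm F^i-\eta y_\pm.$$

Eventually every entry $w$ of $\mathbf w_\pm$ satisfies $e^w\le2\epsilon$. After a further time, it follows that

$$\mathbf u(X_\pm)=\xi_\pm\mathbf u_\ell+O(\epsilon),\qquad G_\ell=-c+O(\epsilon),\qquad \frac{y_++y_-}2=-\frac c\eta+O(\epsilon/\eta).\tag{A6}$$

Consider only such times.

*Case 1: at some time $\max(e^{y_+},e^{y_-})\ge\sqrt\epsilon$.* By symmetry, assume $e^{y_+}\ge\sqrt\epsilon$. While this holds, $\xi_+\ge\sqrt\epsilon/2$, and (A6) gives $\xi_-\le2x^2/\sqrt\epsilon\le x$. Write

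$$F^i-c=\frac{u^i(X_-)-c\xi_--c\theta_0-[u^i(X_+)+c\xi_+]}{\theta_0+\xi_++\xi_-}.$$

The bracket is the expectation of a function that vanishes unless a deviation other than $\ell$ is played. By (A1) and (A4), the numerator and its gradient are $O(\epsilon/\eta)$. The logarithm of the denominator has bounded gradient. Hence

$$F^i=c+O(\epsilon^{1/4}),\qquad\nabla F^i=O(\epsilon^{1/4}).\tag{A7}$$

At $e^{y_+}=\sqrt\epsilon$ we get $\dot y_+=g/2+o(1)>0$, so the trajectory remains in this region.

In the Jacobian of the action-value differences, the derivatives of the $\mathbf w$-equations with respect to $y_\pm$ are $O(1)$. All other entries are $O(\epsilon^{1/4})$. In the norm $\max(|y_\pm|,\epsilon^{1/8}\|\mathbf w_\pm\|_\infty)$, this Jacobian is $O(\epsilon^{1/8})$. The toggle settles by Lemma A1.

In the limit, (A5) and (A6) give $\mathbf F=-\mathbf u_\ell+o(1)$. In state $-$, all deviations have probability $O(\epsilon)$. Thus $G_m=-c_m+O(\epsilon)$ there, and these probabilities are in fact $O(x)$. By (A4) and (A5), $\mathbf U(-)=O(h_0x)=o(1)$. Therefore $\mathbf U(+)=\mathbf u_\ell+o(1)$, as required.

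*Case 2: $e^{y_\pm}<\sqrt\epsilon$ at all late times.* We show that this occurs only on a null set. Now $G_m=-c_m+O(\sqrt\epsilon)$, so eventually $e^w\le2x$ for every entry of $\mathbf w_\pm$. Set

$$p=(y_+-y_-)/2,\qquad \mathbf q=\mathbf w_+-\mathbf w_-.$$

By (A6), $e^{y_\pm}=(1+o(1))xe^{\pm p}$, with the same prefactor for both signs, and $\eta|p|\le c-g/3$.

In this region, (A1) gives $\partial u^i/\partial y=-(c+o(1))e^y$. The derivatives of $u^i$ and $G_\ell$ in $\mathbf w$ are $O(x)$, and $G_\ell$ does not depend on $y$. All derivatives of $\mathbf G$ are $O(\sqrt\epsilon)$. Integrating these derivatives between $\mathbf z_-$ and $\mathbf z_+$ yields

$$\dot p=(1+o(1))\phi(p)-\eta p+O(|\mathbf q|),\qquad \dot{\mathbf q}=-\eta\mathbf q+O\bigl(\sqrt\epsilon\,(|p|+|\mathbf q|)\bigr),\tag{A8}$$

where $|\mathbf q|$ is the Euclidean norm and

$$\phi(p)=\frac{2cx\sinh p}{\theta_0+2x\cosh p}.$$

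By (A4), for $p\neq0$,

$$\frac{\eta p}{\phi(p)}\le\frac{\eta\,p\coth p}{c}+\frac1{1+\delta/2}\cdot\frac p{\sinh p}.$$

For $|p|\le\eta^{-1/2}$, the right side is at most $(1+\delta/2)^{-1}+o(1)$. For $\eta^{-1/2}\le|p|\le(c-g/3)/\eta$, it is at most $1-g/(3c)+o(1)$. So there is a fixed $\delta'>0$ with $\phi(p)/p\ge(1+2\delta')\eta$ throughout. Away from $(p,\mathbf q)=0$, Eq. (A8) now gives

$$\frac{d|p|}{dt}\ge\delta'\eta|p|\quad\text{if }|\mathbf q|\le\epsilon^{1/4}|p|,\qquad\qquad \frac{d|\mathbf q|}{dt}\le-\frac\eta2|\mathbf q|\quad\text{if }|\mathbf q|\ge\epsilon^{1/4}|p|.$$

Both inequalities hold on the common boundary. A trajectory that enters the first cone with $p\ne0$ therefore stays there, and $|p|$ grows without bound. This is impossible. So the trajectory stays in the second cone, and $(p,\mathbf q)\to0$.

Then $F^i\to0$. The map $\mathbf G$ has Lipschitz constant at most $\eta/2$ on $\{e^{z_m}\le\sqrt\epsilon\text{ for all }m\}$, which contains $\mathbf z^*$. Hence both states converge to $\mathbf z^*$.

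It remains to show that this equilibrium is linearly unstable. By symmetry, its linearization splits into sum and difference coordinates. Linearize (A8) in the variables $(p,\epsilon^{-1/4}\mathbf q)$. The off-diagonal entries are $O(\epsilon^{1/4})$. The first diagonal entry is at least $\delta'\eta$, and the others are $-\eta+O(\sqrt\epsilon)$. Gershgorin's theorem gives an eigenvalue with positive real part.

For a smooth flow, the points converging to an equilibrium with such an eigenvalue form a null set. Indeed, the center-stable manifold theorem [20, Theorem III.7], applied to the time-one map, places them in countably many preimages of a $C^1$ manifold of positive codimension. ∎

### A.5 The ratchet

Layers $k=1,\dots,n$ have duration $x^{-3/4}$, where $n$ is a constant chosen in A.6. Since $1-\gamma=O(x/\eta)$, these layers satisfy

$$\theta_k=(1+o(1))x^{3/4},\qquad \beta_k=1-o(1),\qquad h_kx=o(1).$$

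Layer $k$ has a blank state $o_k$, which exits to $o_{k-1}$. For each $i\in I_0$ it has two more states.

- The state $r_k$ exits to $r_{k-1}$. In the absence of an exit, it moves to $r_k'$ when $i$ plays $\mathrm C$.
- The blank state $r_k'$ exits to $o_{k-1}$ with probability $1/k$, and to $r_{k-1}$ otherwise.

**Lemma A4.** *Along any trajectory satisfying the conclusion of Lemma A3, these layers settle, and in the limit*

$$\mathbf U(o_k)=o(1),\qquad\mathbf U(r_k)=\tfrac{k+1}2\mathbf u_\ell+o(1).$$

*Proof.* We use induction, starting from $k=0$. Blank states settle. By (A2) and the induction hypothesis,

$$\mathbf U(o_k)=o(1),\qquad \mathbf U(r_k')=\tfrac{k-1}2\mathbf u_\ell+o(1).$$

Let $X$ be the policy at $r_k$, and define $y$, $\xi$ and $\mathbf w$ as before. Subtracting the Bellman equations of $r_k$ and $r_k'$ gives

$$\mathbf F:=\lambda_k[\mathbf U(r_k')-\mathbf U(r_k)]=\frac{\theta_k\mathbf e-\mathbf u(X)}{\theta_k+\xi},$$

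where

$$\theta_k\mathbf e=\mathbf u(X(r_k'))+\frac{\gamma}{k\tau_k}\bigl[\mathbf U(o_{k-1})-\mathbf U(r_{k-1})\bigr].$$

The vector $\mathbf e$ depends only on coordinates that settle, and at late times it equals $-\frac12\mathbf u_\ell+o(1)$. We have $\dot y=G_\ell+F^i-\eta y$, and $\mathbf w$ obeys the one-shot equations. So the first two estimates in (A6) eventually hold.

Suppose $e^y<\sqrt\epsilon$ at all late times. As in Case 2 above, the other deviations then have probability $O(x)=o(\theta_k)$. Hence

$$F^i=\frac{\theta_k(c/2+o(1))+c\xi}{\theta_k+\xi}\ge\frac c2-o(1).$$

By comparison, eventually $\xi\ge x^{5/8}$. Then $\theta_k/\xi=o(1)$, so $F^i=c-o(1)$. A second comparison gives $\liminf\eta y\ge-o(1)$. This contradicts $\eta y<-g/2$.

Thus the trajectory reaches $e^y\ge\sqrt\epsilon$ at a late time. In this region,

$$F^i-c=\frac{\theta_k(e^i-c)-[u^i(X)+c\xi]}{\theta_k+\xi},$$

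where $e^i$ is the $i$th entry of $\mathbf e$. The numerator and its gradient in $(y,\mathbf w)$ are $O(\epsilon^{3/4})$, so (A7) holds. Exactly as in Case 1, the trajectory stays in the region and settles. In the limit $\mathbf F=-\mathbf u_\ell+o(1)$, which gives the formula for $\mathbf U(r_k)$. ∎

### A.6 Commands and proof of Theorem 2

A *handle* for agent $i$ is a pair $(\nu_i^+,\nu_i^-)$ of lotteries on one layer. Put $\mathbf P_i=\mathbf U(\nu_i^+)-\mathbf U(\nu_i^-)$. The *size* of the handle is the limit of the coordinate $P_i^i$.

Suppose layer $k-1$ contains handles for a group $I$. Let $\hat{\mathbf a}$ be a joint action in which everyone outside $I$ defects. The *command state* for $\hat{\mathbf a}$ in layer $k$ stays put until the exit. It then draws $i\in I$ uniformly. It moves to $\nu_i^+$ if $i$ played $\hat a^i$ in that round, and to $\nu_i^-$ otherwise. Set $A=2N(2R+g)$.

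**Lemma A5.** *Suppose the lower layers settle and all these handles have size at least $A\tau_k$ and at most $O(\tau_k/\eta)$. Then the command state settles, with limiting value*

$$h_k\mathbf u(\hat{\mathbf a})+\frac{\beta_k}{|I|}\sum_{i\in I}\mathbf U(\nu_i^+)+O(\epsilon)\Bigl(h_k+\beta_k\max_{i\in I}\|\mathbf P_i\|\Bigr).\tag{A9}$$

*Proof.* The action-value differences are those of the stage game with a bonus $\gamma P^i_i/(|I|\tau_k)$ to each $i\in I$ for playing $\hat a^i$. Since $\gamma\ge1/2$, the limiting bonus is at least $2R+g$. So $\hat a^i$ is dominant by a margin of at least $g$. For outsiders, $\mathrm D$ remains dominant. Lemma A2 applies, and the Bellman equation gives (A9). ∎

*Proof of Theorem 2.* Each toggle is an autonomous subsystem. By Fubini's theorem, the conclusion of Lemma A3 holds for all toggles from almost every initial policy. Fix such a trajectory. By Lemma A4, the pair $(o_n,r_n)$ belonging to $i\in I_0$ is a handle of size at least $nc/2$.

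*Step 1: a common handle.* Given $I_j$, let $I_{j+1}$ be the set of agents whose payoff is not constant on the joint actions in which everyone outside $I_j$ defects. Dominance gives $I_j\subseteq I_{j+1}$. Connectedness gives $I_{n'}=\mathcal N$ for some $n'<N$.

For $j=0,\dots,n'$, let layer $n+1+j$ contain all command states for the group $I_j$. Write $k_0=n+1+n'$. Let $g'$ be the smallest nonzero difference between two payoffs of the same agent. Let $\mathbf v$ be the payoff vector of $\mu$, and put $\alpha=\min_iv^i/(2A)\le1$.

Choose the durations downward from $k_0$ by

$$\tau_{k_0}=2/\alpha,\qquad\tau_{k-1}=2A\tau_k/g'\quad(n+1<k\le k_0).$$

Then choose $n$ with $nc/2\ge A\tau_{n+1}$. This is not circular, because $\tau_{n+1}=(2A/g')^{n'}\cdot2/\alpha$ does not depend on $n$. All these constants are independent of $\eta$. In these layers, $h_k=\tau_k(1-o(1))$ and all limiting values are $O(1)$.

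We apply Lemma A5 one layer at a time. By (A9), two command states in layer $k=n+1+j$ differ in value by

$$h_k[\mathbf u(\hat{\mathbf a})-\mathbf u(\hat{\mathbf a}')]+o(1).$$

For $j<n'$, each agent in $I_{j+1}$ therefore has a handle in this layer, formed by its best and worst commands. Its size is at least $g'\tau_k/2=A\tau_{k+1}$, as the next layer requires.

In layer $k_0$, let $\nu^+_{(k_0)}$ draw a command from $\mu$, and let $\nu^-_{(k_0)}$ be the command for $\mathbf d$. Their limiting value difference is

$$\mathbf P_{(k_0)}=\tau_{k_0}(\mathbf v+o(1)).$$

This pair is a handle for every agent.

*Step 2: lengthening the cooperative phases.* Each layer $k>k_0$ contains a command state for every $\hat{\mathbf a}$ in the support of $\mu$. These use $I=\mathcal N$ and the common handle of layer $k-1$. The layer also contains a blank state that exits to $\nu^-_{(k-1)}$. Let $\nu^+_{(k)}$ draw a command from $\mu$, let $\nu^-_{(k)}$ be the blank state, and let $\mathbf P_{(k)}$ be their limiting value difference.

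Define the durations by

$$\omega_k=\min\{\tau_{k_0}(1+\alpha/4)^{k-k_0},\ H/2\},\qquad\tau_k=\alpha\omega_{k-1}.$$

Since $\log H=O(1/\eta)$, they reach $\alpha H/2$ after $O(1/\eta)$ layers. Add $\lceil1/\eta\rceil$ further layers, and call the last one $L$. The ledger has $O(1/\eta)$ states and does not depend on $\gamma$.

Set $W_{k_0}=\tau_{k_0}$ and $W_k=h_k+\beta_kW_{k-1}$. We claim that $W_k\ge\omega_k$. Since $(1-\gamma)\omega_{k-1}\le1/2$, we have $h_k\ge\tau_k/2$. By induction,

$$W_k\ge\omega_{k-1}+h_k\bigl[1-(1-\gamma)\omega_{k-1}\bigr]\ge(1+\alpha/4)\,\omega_{k-1}\ge\omega_k.$$

Also, $W_{k-1}\le\tau_{k_0}+L\tau_k=O(\tau_k/\eta)$.

Let $\rho_k=\|\mathbf P_{(k)}/W_k-\mathbf v\|_\infty$. As long as $\rho_{k-1}\le\min_iv^i/2$, the common handle in layer $k-1$ has size at least

$$\tfrac12W_{k-1}\min_iv^i\ge A\tau_k$$

for every agent, and at most $O(\tau_k/\eta)$. Lemma A5 then shows that layer $k$ settles, with

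$$\mathbf P_{(k)}=h_k\mathbf v+\beta_k\mathbf P_{(k-1)}+O(\epsilon W_k).$$

Thus $\rho_k\le\rho_{k-1}+O(\epsilon)$, with a constant independent of $k$. Since $\rho_{k_0}=o(1)$ and $L\epsilon=o(1)$, the induction runs through all layers.

Every block now settles, so the trajectory converges. The full Jacobian is block triangular with stable diagonal blocks. Hence the limit is exponentially stable.

*Step 3: long-run play.* Let the restart distribution $\nu$ be $\nu^+_{(L)}$ with probability $1-\eta$, and uniform on all states otherwise. Put

$$S=\sum_{k>k_0}\tau_k\ge\frac{\alpha H}{2\eta}.$$

The remaining durations sum to $O(H)$. So the expected time between restarts is at most $(1+O(\eta))S$.

Under the limiting policy, a cycle begun at $\nu^+_{(L)}$ enters each layer $k>k_0$ through $\nu^+_{(k)}$ with probability $1-O(L\epsilon)$. It then spends $\tau_k$ rounds there on average, and the command is obeyed with probability $1-O(\epsilon)$ in each round. The expected number of plays of $\mathbf a$ per cycle is therefore at least $(1-O(\eta))\mu(\mathbf a)S$.

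By the renewal–reward theorem, every joint action $\mathbf a$ has long-run frequency at least $(1-O(\eta))\mu(\mathbf a)$. The total variation distance from $\mu$ is $O(\eta)$. ∎

### A.7 Proof of Proposition 2

Label the states $0$ and $1$, and let $z^i_s$ be agent $i$'s log odds of cooperating in state $s$. With $\Delta^i=V^i(1)-V^i(0)$,

$$\dot z^i_0=-c+\tfrac\gamma2\Delta^i-\eta z^i_0,\qquad\dot z^i_1=-c-\tfrac\gamma2\Delta^i-\eta z^i_1.$$

The averages $(z^i_0+z^i_1)/2$ converge to $-c/\eta$ at rate $\eta$. Put $p_1=(z^1_0-z^1_1)/2$ and $p_2=(z^2_1-z^2_0)/2$. Define

$$\sigma_\pm(p)=\sigma(-c/\eta+p)\pm\sigma(-c/\eta-p).$$

Solving the Bellman equations gives, for $\{i,j\}=\{1,2\}$,

$$\dot p_i=\frac{\gamma[c\,\sigma_-(p_i)+b\,\sigma_-(p_j)]}{2(1-\gamma)+\gamma[\sigma_+(p_1)+\sigma_+(p_2)]}-\eta p_i,$$

up to a term that vanishes when both averages equal $-c/\eta$ and hence decays exponentially in time.

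Since $\sigma_-$ is increasing and $b>c$, the difference between the two fractions has sign opposite to $p_1-p_2$. Therefore $p_1-p_2\to0$. We now use the identities

$$\sigma_-(p)=\frac{\sinh p}{\cosh(c/\eta)+\cosh p},\qquad\sigma_+(p)=\frac{e^{-c/\eta}+\cosh p}{\cosh(c/\eta)+\cosh p}.$$

They show that $\dot p_1-\psi(p_1)\to0$, where

$$\psi(p)=\frac{\gamma(b+c)}2\,\frac{\sinh p}{\cosh p+B}-\eta p.$$

The zeros of $\psi$ are isolated. At late times, $p_1$ can cross a level at which $\psi\neq0$ in only one direction. Being bounded, $p_1$ therefore converges to a zero $p$ of $\psi$.

At the corresponding equilibrium, the two averages contribute the eigenvalue $-\eta$ twice. The difference $p_1-p_2$ contributes an eigenvalue at most $-\eta$. The remaining eigenvalue is $\psi'(p)$. Condition (3) says that $\psi'(0)>0$, and its reverse gives exponential stability of the defective equilibrium.

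Assume (3). For $p>0$, $\psi''(p)$ has the sign of $B^2-2-B\cosh p$. So $\psi$ is convex on a possibly empty initial interval and strictly concave afterward, and it tends to $-\infty$. It therefore has exactly one positive zero $p^*$, with $\psi'(p^*)<0$. Since $\psi$ is odd, the equilibria at $\pm p^*$ are exponentially stable. The only other equilibrium is a hyperbolic saddle, whose stable manifold has measure zero. ∎
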